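\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cx}{\mathfrak C}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Parsimony, Global Convergence and Generalization in Noisy Gradient Descent for Learning Deep ReLU Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

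\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a deep linear network can confine learning to a small subspace of each weight matrix. The question behind this ``law of parsimony'' is whether a deep \emph{nonlinear} network, trained end to end in a regime where its features move, finds a simple solution that predicts well. We answer it for ReLU residual networks of any depth in the maximal update parametrization. All layers are trained by continuous-time noisy gradient descent with weight decay and a small random perturbation of the hidden layers. For every distribution of bounded inputs, we prove that the network does as well as the best two-layer network fitted to its input, or to any of its own intermediate representations, up to a norm penalty that vanishes with the regularization. The width and the time required do not depend on the number of samples, and the time does not depend on the width. No convergence of the trajectory is assumed. Against linear predictors, both width and time are polynomial. We also prove a nonlinear law of parsimony and derive from it a generalization bound that is free of the width and the input dimension. As a result, these networks approach the Bayes risk on every such distribution, and they learn two-layer targets from polynomially many samples, which no kernel method can do.
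\end{abstract}

\section{Introduction}

Wide deep networks have far more parameters than their tasks require, yet gradient methods train them to solutions that generalize. Yaras et al.\ \cite{yaras} isolated one mechanism for this in deep linear networks. With whitened data, a low-rank target and orthogonal initialization, learning is confined to a small subspace of each weight matrix, and the rest of the matrix remains a multiple of its initial value. Linear networks serve there as a model for nonlinear networks that learn their features. For those networks one would like to know that training succeeds, that it uses few directions, and that this economy leads to generalization.

For two-layer networks, mean-field theory gives much of this picture. The risk is convex in the distribution of the neurons, and noisy gradient descent nearly minimizes the population risk in a time independent of the width \cite{mei,nitanda,chizat}. Depth destroys this convexity. Kernel analyses avoid the difficulty because the features do not move \cite{jacot,lazy}. In the maximal update parametrization ($\mu$P) they do move \cite{yanghu}, and known guarantees there train a single layer \cite{cvb}, or treat a fixed finite training set under the assumption that training converges \cite{cyzg}.

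\paragraph{Contributions.} We give an end-to-end learning theory for deep ReLU residual networks in $\mu$P. Its message is the following.
\begin{center}
\emph{Outside a few directions, every trained weight matrix still acts as a random matrix.\\ This randomness keeps training from stalling and keeps the network from overfitting.}
\end{center}
\begin{itemize}[leftmargin=*]
\item \textbf{Global convergence at any depth, for any distribution.} Theorem~\ref{thm:main} is an oracle inequality for the training dynamics. It applies to an empirical risk of any size and to the population risk. It therefore does not rest on interpolation or on the smallest eigenvalue of a Gram matrix.
\item \textbf{Generalization from parsimony.} Theorem~\ref{thm:pars} is a law of parsimony whose rank is independent of the width, the sample size and the dimension. Theorem~\ref{thm:gen} turns it into a generalization bound that is independent of the width and the dimension.
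\item \textbf{Learning beyond kernels.} Corollary~\ref{cor} combines these results. It gives Bayes consistency, and polynomial sample complexity for competing with all two-layer ReLU networks of bounded norm.
\end{itemize}

\paragraph{Notations and Organization.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $z_+=\max(z,0)$ entrywise. The letter $C$ denotes constants that depend only on the depth $L$, and $C_p$ may also depend on $p$. Section~\ref{sec:problem} describes the model, Section~\ref{sec:results} states the main results, and Section~\ref{sec:appli} gives two applications. Section~\ref{sec:conclusion} discusses related work. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Basic Setup of Deep Residual Networks.} We consider a residual network \cite{he} with $L\ge1$ blocks of width $n$ and a projection shortcut in the first block. On input $h_0=x\in\R^d$ it computes
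\begin{equation}\label{eq:net}
s_l=(W_lh_{l-1})_+,\qquad
h_l=\begin{cases}W_0x+V_1s_1+\zeta_1,& l=1,\\ h_{l-1}+V_ls_l+\zeta_l,& 2\le l\le L,\end{cases}
\qquad f=a^\top h_L .
\end{equation}
Here $W_0,W_1\in\R^{n\times d}$, $a\in\R^n$, and the other matrices are $n\times n$. We order the weights as $\theta=(W_0,W_1,V_1,\dots,W_L,V_L,a)$, and the word \emph{earlier} refers to this order.

The vectors $\zeta_l$ are injected Gaussian noise with a random level:
\[
\zeta_l=\sqrt{\nu E_l/n}\;g_l,\qquad E_l\sim\mathrm{Exp}(1),\quad g_l\sim\mathcal N(0,I_n),
\]
all independent. Let $\cD$ be the training distribution of $(x,y)$, which may be empirical or not. We write $\omega=(x,y,\zeta_1,\dots,\zeta_L)$, and $\av{\cdot}$ for the average over $\omega$ at fixed weights. Given a loss $c$, the objective is
\[
\ell(\theta)=\av{c(f,y)} .
\]
For convex $c$, the predictor that averages $f$ over the injected noise has risk at most $\ell(\theta)$.

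\paragraph{Training via Noisy GD.} All layers are treated alike.
\begin{itemize}[leftmargin=*]
\item \textbf{Gaussian initialization.} The entries of $\theta(0)$ are independent $\mathcal N(0,\eps^2/n)$. We call this law $\gamma$.
\item \textbf{Learning dynamics.} With weight decay $\lambda$ and a standard Brownian motion $B_t$,
\begin{equation}\label{eq:sde}
d\theta=-\big(\nabla\ell(\theta)+\lambda\theta\big)\,dt+\eps\sqrt{2\lambda/n}\;dB_t .
\end{equation}
The noise exactly offsets the weight decay, so $\gamma$ would be stationary without data.
\end{itemize}
We write $\E$ for the expectation over the weights. Multiplying all hidden vectors by $\sqrt n$ turns this scaling into the usual form of $\mu$P \cite{yanghu}. The inverse temperature $\beta=n/(\lambda\eps^2)$ is proportional to the width, as in two-layer mean-field Langevin dynamics.

\section{Parsimony and Global Convergence in Deep ReLU Networks}\label{sec:results}

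The following conditions are in force throughout.

\begin{assum}\label{as}
The inputs satisfy $|x|\le1$. The loss $c(z,y)\ge0$ is $C^2$ in $z$, with $0\le c''\le1$ and $c(0,y)\le1$. The hyperparameters satisfy $0<\lambda\le\nu\le\eps^2\le1$ and $\lambda\le1/2$. The width satisfies $n\ge\max(d,C)$.
\end{assum}

This covers the logistic loss and the squared loss with $|y|\le1$. The labels may be noisy, and the initialization scale $\eps$ may be arbitrarily small. We first describe the trained weights.

\begin{theorem}[Law of parsimony]\label{thm:pars}
Fix $t\ge0$, an integer $k\ge0$ and a probability measure $\mu$ on the points $\omega$, under which $x$ and the $\zeta_l$ have finite second moments. Let $U$ be a weight matrix at time $t$, and let $p(\omega)$ be the vector it multiplies in \eqref{eq:net}. Let $\Pi$ project onto the top $k$ eigenvectors of $\int pp^\top d\mu$, with $\Pi=I$ if $k$ exceeds the dimension. Then, on an extended probability space,
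\[
U=U\Pi+G(I-\Pi)+\Xi .
\]
Here $G$ has independent $\mathcal N(0,\eps^2/n)$ entries, it is independent of $U\Pi$ and the earlier weights jointly, and
\[
\E\|\Xi\|_F^2\le\frac4\lambda,\qquad \int|\Xi p|^2d\mu\le\frac{\|\Xi\|_F^2}{k+1}\int|p|^2d\mu .
\]
\end{theorem}

Thus, up to relative error $\delta$, a layer acts on its inputs as an untrained layer does outside $O(1/(\lambda\delta^2))$ directions. Unlike the subspace of \cite{yaras}, this one may move with time.

For the main result, call $g(h)=\sum_jb_j(e_j^\top h)_+$ with unit vectors $e_j$ a \emph{head} of norm $\|g\|=\sum_j|b_j|$. It may have any finite number of neurons. For $0\le l<L$ put
\[
\cR_l(B)=\inf_{\|g\|\le B}\av{c(g(h_l),y)} .
\]
This is the risk of the best two-layer network fitted to the $l$-th representation. For $l=0$ it does not depend on $\theta$.

\begin{theorem}[Global convergence]\label{thm:main}
There is a constant $C$, depending only on $L$, such that the following holds for every training distribution $\cD$.
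\begin{itemize}[leftmargin=4.2em]
\item[\textbf{Case 1.}] Let $T_0=\lambda^{-C}$ and $n\ge T_0$. For all $t\ge0$ outside a set of Lebesgue measure at most $T_0$,
\[
\E\,\ell(\theta(t))\le\inf_{w\in\R^d}\Big\{\av{c(w^\top x,y)}+5|w|\sqrt{\lambda/\nu}\Big\}+2\lambda .
\]
\item[\textbf{Case 2.}] Let $T_0=\exp(\lambda^{-C})$ and $n\ge T_0$. For all $t\ge0$ outside a set of Lebesgue measure at most $T_0$, all $0\le l<L$ and all $B\ge0$,
\[
\E\,\ell(\theta(t))\le\E\,\cR_l(B)+3B(1+A_l)\sqrt{\lambda/\nu}+2\lambda .
\]
Here $A_l=(\E\av{|h_l|^p})^{1/p}$, with $p=C\log(1/\lambda)$, is the size of the representation at time $t$. Since $A_0\le1$,
\begin{equation}\label{eq:oracle}
\E\,\ell(\theta(t))\le\inf_g\Big\{\av{c(g(x),y)}+6\|g\|\sqrt{\lambda/\nu}\Big\}+2\lambda .
\end{equation}
\end{itemize}
\end{theorem}

The proofs are in Appendix~\ref{app:main}. We add several remarks.

\paragraph{Global optimality.} If one coordinate of $x$ is a nonzero constant, heads are universal approximators. The right side of \eqref{eq:oracle} then tends to the Bayes risk of $\cD$ as $\lambda/\nu\to0$, and no network can do better. Taking $\nu=\sqrt\lambda$ lets the weight decay and both sources of noise vanish together.

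\paragraph{Depth does no harm.} The numerical constants in the risk bounds do not depend on the depth. For $l\ge1$, Case 2 says that little can be gained by discarding the blocks above layer $l$ and solving the two-layer problem on $h_l$ to global optimality. Case 1 applies to any fixed feature map, since $x$ is arbitrary. One should not expect polynomial time in Case 2, because it includes learning parities with noise.

\paragraph{Idea of the proof.} The free energy is bounded and decreasing, so at most times the law of the weights is nearly stationary. We do not show that it is close to the Gibbs measure. We show instead that at every such time the risk is small, in three steps.

First, the readout stays random outside a small subspace. Hence, if the prediction error correlates with a feature $\varphi$, so does the backpropagated gradient at every block. Second, a neuron that computes $\varphi$ then gains from growing. It also pays a price, because its random outgoing weights send noise through the rest of the network. That price is a Laplacian of the loss, and the obvious bounds on it grow with the product of the layer norms. The random noise level removes this obstacle: averaging over $\zeta_l$ applies a resolvent of the Laplacian, which bounds the price by the loss itself, whatever the weights are. Third, if the gain exceeded the price and the weight decay, neurons would drift to infinity, which contradicts near-stationarity.

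\section{Applications}\label{sec:appli}

Now let $\cD$ be the empirical measure of $N$ independent samples from a population $\cD_*$. Let $\ell_*$ be the objective with $\cD_*$ in place of $\cD$. In this section $\E$ also averages over the sample. The proofs are in Appendix~\ref{app:appli}.

\subsection{Application I: Generalization at Any Width}

The relative entropy of the trained weights with respect to $\gamma$ can be of order $n$. Standard information bounds are therefore vacuous once $n\ge N$. Applying Theorem~\ref{thm:pars} to one layer after another removes the width altogether.

\begin{theorem}\label{thm:gen}
If $n\ge N$, then for every $t\ge0$,
\[
\big|\E\,[\ell_*(\theta(t))-\ell(\theta(t))]\big|\le\lambda^{-C}N^{-1/C}.
\]
\end{theorem}

\subsection{Application II: Learning Beyond Kernel Methods}

Write $\cR_*(g)$ for the population risk of a predictor $g(x)$.

\begin{coro}\label{cor}
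Let $T_0$ be as in Case 2, let $n\ge\max(N,T_0)$, and stop training at an independent uniform time $t\in[0,T]$, where $T\ge T_0/\lambda$. Then
\[
\E\,\ell_*(\theta(t))\le\inf_g\Big\{\cR_*(g)+6\|g\|\sqrt{\lambda/\nu}\Big\}+4\lambda+\lambda^{-C}N^{-1/C}.
\]
In particular:
\begin{enumerate}[label=(\roman*)]
\item Let $B\ge1$, $\delta\in(0,1)$ and $\lambda=\nu(\delta/18B)^2$. Then $N\ge(2B/\nu\delta)^C$ samples suffice to come within $\delta$ of the best head of norm at most $B$.
\item Suppose that one coordinate of $x$ is a nonzero constant. Fix $\eps$ and $\nu$, and let $\lambda=1/\log N$. Then $\E\,\ell_*(\theta(t))$ tends to the Bayes risk of $\cD_*$ as $N\to\infty$.
\end{enumerate}
\end{coro}

No kernel method satisfies (i), by a standard dimension count (see, e.g., \cite{kms}). After rescaling the cube and appending a constant coordinate, each parity on $d$ bits is a head of norm $O(d^2)$. So (i) learns it from $\mathrm{poly}(d)$ samples. A kernel predictor lies in the span of $N$ functions determined by the inputs. The $2^d$ parities are orthonormal, so by Bessel's inequality its mean squared error, averaged over parities, is at least $1-N2^{-d}$.

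\section{Conclusion}\label{sec:conclusion}

We have shown that deep ReLU residual networks, with all layers trained in the feature-learning regime, are parsimonious, nearly minimize the risk, and generalize. The results have limits. They concern continuous time, and the risk bounds hold at most times rather than at all late times. The proofs use the skip connections and both sources of noise, so they do not settle noiseless gradient descent. The exponents $C$ grow with the depth. The rates are relative to two-layer heads, and we do not prove that depth lowers the sample complexity. We close with related work.

\paragraph{Parsimony.} The invariant subspaces of \cite{yaras} are exact and rely on linearity. Xu et al.\ \cite{xu} obtain approximate versions for smooth activations and small initialization. Theorem~\ref{thm:pars} is a distributional statement, and a short consequence of Talagrand's inequality \cite{talagrand}. Its usefulness comes from the independence of $G$.

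\paragraph{Global convergence with feature learning.} The two-layer theory is developed in \cite{mei,cb,nitanda,chizat}. Multilayer mean-field results such as \cite{pham,lu} use other scalings and assume that the trajectory converges. In $\mu$P, Chen, Vanden-Eijnden and Bruna \cite{cvb} fit finite data by training one layer. Chen, Yang, Zhao and Gu \cite{cyzg} prove at infinite width that the training error vanishes if the weights stop changing. Tsipory et al.\ \cite{tsipory} derive global convergence guarantees for noisy training of deep networks from the second law of thermodynamics, which is also our starting point (Lemma~\ref{lem:apriori}). Shamir \cite{shamir} asked whether residual networks are provably as good as linear predictors. He proved a landscape result for one residual unit and a training guarantee for a modified architecture; see \cite{yun} for landscapes with several blocks. Case 1 gives a training guarantee for any number of blocks, and Case 2 gives one against nonlinear competitors.

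\paragraph{Generalization.} Norm-based bounds such as \cite{bft,grs} grow with the width in our scaling, and the difficulty caused by a nonzero initialization is studied in \cite{magen}. The Langevin bound of Harel et al.\ \cite{harel} is of order $\sqrt{\beta/N}$, and here $\beta\ge n$.

\paragraph{Comparison to existing works.} To our knowledge, no earlier result gives a distribution-free population guarantee, in width-independent time, for networks of arbitrary depth with all layers trained in $\mu$P. Several of our tools are borrowed. Small Fisher information as a substitute for mixing comes from \cite{bala,liu}. The single-neuron potential in Lemma~\ref{lem:relu} has the form that Lauditi, Bordelon and Pehlevan \cite{lauditi} obtain at equilibrium by a saddle-point calculation. Certifying optimality by correlations with single neurons is standard for convex two-layer networks \cite{bach}. The double-sample setup in Appendix~\ref{app:appli} follows \cite{sz}. The ingredients we believe to be new are the resolvent bound, the test fields that let the argument run at finite width and out of equilibrium, and the layerwise complexity bound.

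\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Appendices~\ref{app:main} and~\ref{app:appli} prove the results of Sections~\ref{sec:results} and~\ref{sec:appli}. The standard facts (F1)--(F5) are stated in Appendix~\ref{app:aux}.

Let $M$ be $2$ plus the largest of $|a|$ and the operator norms of the weight matrices. The letter $P$ denotes a quantity of the form $(M/\lambda)^C$, where $C$ may change from line to line. It absorbs constants and powers of $1/\nu$ and $1/\eps$. Put $\kappa=(1+\sum_l|\zeta_l|)^2$, so that $\av{\kappa^p}\le C_p$. We abbreviate $c=c(f,y)$ and $c'=c'(f,y)$. Assumption~\ref{as} gives $|c'|\le\sqrt2+|f|$, so $|h_l|$, $|s_l|$, $|f|$, $c$ and $|c'|$ are all at most $M^C\kappa$. The function $\ell$ is locally Lipschitz, and by Fubini's theorem backpropagation gives its gradient for almost every $\theta$. The symbol $\Delta$ denotes the Laplacian.

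\section{Proofs in Section~\ref{sec:results}}\label{app:main}

\subsection{A priori bounds and the law of parsimony}

Let $\rho_t$ be the law of $\theta(t)$ and let $\pi\propto e^{-\beta\ell}\gamma$. With $I$ the relative Fisher information, put $\cI(t)=(\eps^2/n)^2I(\rho_t|\pi)$. For a vector field $Z$ on the weights, define
\[
\cA Z=\frac{\eps^2}n\dv Z-Z\cdot\Big(\frac{\nabla\ell}\lambda+\theta\Big).\]

\begin{lemma}\label{lem:apriori}
For all $t\ge0$ and $p\ge1$,
\[
\E\ell\le2,\qquad \frac{\eps^2}n\KL(\rho_t|\gamma)\le\frac2\lambda,\qquad \int_0^\infty\cI(s)\,ds\le\frac2{\lambda^2},\qquad \E M^p\le C_p\lambda^{-p/2}.
\]
In particular $\E P\le\lambda^{-C}$. Suppose that $Z$ moves a single weight matrix (or $a$), is locally Lipschitz in it, and that $|Z|$ and $|\dv Z|$ grow at most polynomially. If $\cI(t)<\infty$, then
\begin{equation}\label{eq:stein}
|\E\,\cA Z|\le\sqrt{\cI(t)\,\E|Z|^2}.
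\end{equation}
\end{lemma}

\begin{proof}
Under $\gamma$, the readout is centered and independent of $h_L$. Hence $\E_\gamma\ell\le1+\frac12\E_\gamma\av{f^2}\le1+C/n\le2$. Since $\KL(\rho|\pi)=\KL(\rho|\gamma)+\beta\E_\rho\ell+\mathrm{const}$, dividing (F1) by $\beta$ gives
\[
\E\ell(\theta(t))+\frac{\lambda\eps^2}n\KL(\rho_t|\gamma)+\lambda^2\int_0^t\cI(s)\,ds\le2 .
\]
This proves the first three bounds.

The restriction of $\gamma$ to $\{\ell\le s\}$ is dominated by the invariant measure $e^{\beta s}e^{-\beta\ell}\gamma$, and the dynamics preserves this domination. So $\rho_t(A)\le\gamma(\ell>s)+e^{\beta s}\gamma(A)$ for every event $A$. By (F3), $\gamma(M>r)\le Ce^{-nr^2/8\eps^2}$ for $r\ge8$, and $\E_\gamma\ell^p\le C_p$. The choice $s=\lambda r^2/16$ gives
\[
\rho_t(M>r)\le C_p(\lambda r^2)^{-p}+Ce^{-r^2/16}\quad\text{for every }p,
\]
and the moment bound follows.

Finally, integration by parts in the variables that $Z$ moves gives $\E\,\cA Z=-\frac{\eps^2}n\E[Z\cdot\nabla\log(d\rho_t/d\pi)]$. The moment bound justifies removing a cutoff at infinity. Cauchy--Schwarz gives \eqref{eq:stein}.
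\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pars}]
The projection $Q=I-\Pi$ is a function of the earlier weights. Condition on these weights and on $U\Pi$. Under $\gamma$, the conditional law of $UQ$ is that of $GQ$. By the chain rule, the relative entropy between the conditional laws under $\rho_t$ and under $\gamma$ has mean at most $\KL(\rho_t|\gamma)$.

Couple the two conditional laws optimally, and complete $GQ$ with an independent Gaussian $G\Pi$. The conditional law of $G$ does not depend on the conditioning, which gives the independence. By (F2), $\Xi=(U-G)Q$ satisfies $\E\|\Xi\|_F^2\le2(\eps^2/n)\KL(\rho_t|\gamma)\le4/\lambda$. With $\Sigma=\int pp^\top d\mu$, the last claim follows from $\Xi=\Xi Q$ and $\|Q\Sigma Q\|\le\Tr\Sigma/(k+1)$.
\end{proof}

For the rest of this section, fix a time $t$ with $\cI=\cI(t)<\infty$. We write $\err$ for any number whose absolute value is at most $\lambda^{-C}(\sqrt{\cI}+n^{-1/4})$.

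\subsection{The error signal reaches every block}

Fix a block $l\in\{1,\dots,L\}$. Let $J_k=\partial h_k/\partial h_l$ and $J=J_L$. Then $J_l=I$ and $J_k=(I+V_kD_kW_k)J_{k-1}$ for $k>l$, where $D_k$ is the diagonal matrix of active neurons. In particular $\|J_k\|\le P$. For a feature $\varphi(\omega)$, define its correlations with the output gradient and with the gradient at block $l$:
\[
m=\av{c'\varphi}\in\R,\qquad \hat g=\av{c'\varphi\,J^\top a}\in\R^n .
\]

\begin{lemma}\label{lem:readout}
We have $\E\av{c'f}\le\lambda+\err$. If $\varphi$ does not depend on $a$ and $|\varphi|\le P\kappa$, then $\eps^2\,\E m^2\le\E|\hat g|^2+\err$.
\end{lemma}

\begin{proof}
The field $Z=a$ on the readout has $\cA Z=\eps^2-\av{c'f}/\lambda-|a|^2$. So \eqref{eq:stein} gives the first claim.

Next, $J-I=\sum_{k>l}V_kB_k$, where $B_k=D_kW_kJ_{k-1}$. For fixed $\omega$, the matrix $B_k$ depends only on weights earlier than $V_k$, and $\|B_k\|_F\le\sqrt nP$. Theorem~\ref{thm:pars} with $\Pi=0$ gives $V_k=G+\Xi$ with $G$ independent of $B_k$. Thus $\E(\Tr GB_k)^2\le\E P$ and $|\Tr\Xi B_k|\le\sqrt nP\|\Xi\|_F$. By Cauchy--Schwarz,
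\begin{equation}\label{eq:trace}
\E\big\langle P\kappa^2\,|n^{-1}\Tr J-1|\big\rangle\le\lambda^{-C}n^{-1/2}.
\end{equation}

Let $Q$ project onto the complement of the top $\lfloor\sqrt n\rfloor$ eigenvectors of $\av{h_Lh_L^\top}$. It does not depend on $a$, and
\[
|Q\nabla_a\ell|=|\av{c'Qh_L}|\le\av{c'^2}^{1/2}\,\|Q\av{h_Lh_L^\top}Q\|^{1/2}\le Pn^{-1/4}.
\]
Use the field $Z=Q(2m\hat g-m^2a)$ on the readout. It satisfies $|Z|\le P$, $|Z\cdot\nabla_a\ell|\le Pn^{-1/4}$, and
\[
Z\cdot a=|Q\hat g|^2-|Q(\hat g-ma)|^2\le|\hat g|^2 .
\]
Its Jacobian in $a$ is $Q(2m\av{c'\varphi J^\top}-m^2I)$, plus terms in which $c'$ is differentiated. Those terms are averages of rank-one matrices, with total trace $O(P)$. Deleting $Q$ changes the trace of the main term by $O(P\sqrt n)$. Hence \eqref{eq:trace} gives $n^{-1}\E\dv Z=\E m^2+\err$. Now apply \eqref{eq:stein}.
\end{proof}

\subsection{The resolvent bound}

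Put $h=h_{l-1}$ and $u=h_l-\zeta_l$. Let $\Psi_0(z,y)$ be the loss when $h_l=z$, averaged over $\zeta_{l+1},\dots,\zeta_L$. Let $\Psi(z,y)$ be the average of $\Psi_0(z+\zeta_l,y)$ over $\zeta_l$. As functions, both depend only on weights later than $V_l$, and $\ell=\av{\Psi(u,y)}$.

From now on, features depend on $\omega$ only through $h$, and $\kappa$ involves only $\zeta_1,\dots,\zeta_{l-1}$. Derivatives of $\Psi$ are taken in $z$ and evaluated at $(u,y)$. Then $\hat g=\av{\varphi\nabla\Psi}$ and $\av{\Psi\varphi^2}=\av{c\varphi^2}$.

\begin{lemma}\label{lem:res}
The function $\Psi$ is $C^2$ in $z$, and $r=\Delta\Psi/n$ satisfies
\begin{equation}\label{eq:res}
r=\frac2\nu(\Psi-\Psi_0)\le\frac2\nu\Psi .
\end{equation}
Within distance $1$ of $u$, the quantities $|\nabla\Psi|$, $|r|$, the Lipschitz constant of $r$, and $n^{-1/2}\|\nabla^2\Psi\|_F$ are all at most $P\kappa$.
\end{lemma}

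\begin{proof}
We have $0\le\Psi_0(z)\le P(1+|z|)^2$, and $|\nabla\Psi_0(z)|\le P(1+|z|)$ almost everywhere. Let $H_s$ be the heat semigroup with generator $(\nu/2n)\Delta$, so that $\Psi=\int_0^\infty e^{-s}H_s\Psi_0\,ds$. For a standard Gaussian vector $g$, integration by parts gives
\[
\nabla^2H_s\Psi_0(z)=\sqrt{n/(\nu s)}\;\E_g\big[\nabla\Psi_0\big(z+\sqrt{\nu s/n}\,g\big)\,g^\top\big].
\]
By Bessel's inequality, the expectation has Frobenius norm at most $(\E_g|\nabla\Psi_0|^2)^{1/2}$. Since $s^{-1/2}$ is integrable at $0$, the function $\Psi$ is $C^2$ and the Hessian bound holds. Moreover,
\[
\frac{\nu}{2n}\Delta\Psi=\int_0^\infty e^{-s}\partial_sH_s\Psi_0\,ds=\Psi-\Psi_0 .
\]
This is \eqref{eq:res}. The remaining bounds follow from those on $\Psi_0$.
\end{proof}

\begin{lemma}\label{lem:linear}
If $l=1$ and $\varphi=e^\top x$ for a fixed unit vector $e$, then $\E|\hat g|^2\le8\lambda\eps^2/\nu+9\lambda+\err$.
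\end{lemma}

\begin{proof}
Use the field $Z=\hat ge^\top$ on $W_0$. Since $\nabla_{W_0}\ell=\av{\nabla\Psi\,x^\top}$ and $\dv Z=n\av{r\varphi^2}$,
\[
\lambda\cA Z=\lambda\eps^2\av{r\varphi^2}-|\hat g|^2-\lambda\,\hat g\cdot W_0e
\le\frac{2\lambda\eps^2}\nu\,\ell-\frac12|\hat g|^2+\frac{\lambda^2}2|W_0e|^2 .
\]
Theorem~\ref{thm:pars} with $\Pi=0$ gives $\E|W_0e|^2\le(\eps+2/\sqrt\lambda)^2\le9/\lambda$. Conclude with \eqref{eq:stein} and $\E\ell\le2$.
\end{proof}

\subsection{No neuron gains from growing}

Define the symmetric bilinear form
\[
\Lambda[\varphi,\psi]=\lambda^{-2}\av{\varphi\nabla\Psi}\cdot\av{\psi\nabla\Psi}-\lambda^{-1}\eps^2\av{r\varphi\psi},
\]
and write $\Lambda[\varphi]=\Lambda[\varphi,\varphi]$. Its two terms are the gain and the price described in Section~\ref{sec:results}. Put $\varphi_w=(w^\top h)_+$ and $\|F\|_2=\av{|F|^2}^{1/2}$.

\begin{lemma}\label{lem:relu}
Let $e$ be a unit vector that is a measurable function of the weights determining $h$. If $\sqrt{\cI}+n^{-1/2}\le\exp(-\lambda^{-C})$ for a large enough $C$, then $\E\,\Lambda[\varphi_e]\le4$.
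\end{lemma}

\begin{proof}
Let $w_j^\top$ be $\sqrt n$ times the $j$-th row of $W_l$, and let $v_j$ be the $j$-th column of $V_l$. The block contributes $n^{-1/2}\sum_jv_j\varphi_{w_j}$ to $u$. We construct a field that transports the neurons $w_j$ far along $e$.

\emph{Step 1: the test function.} Define a seminorm by $|w|_*^2=(e^\top w)^2+\|\kappa\,w^\top h\|_2^2$. It does not depend on $(W_l,V_l)$. Let $M_0=\lambda^{-C_0}$, with $C_0$ chosen in Step 5. By Lemma~\ref{lem:res}, there is $R=\lambda^{-C}\ge2$ such that, whenever $M\le M_0+1$,
\begin{equation}\label{eq:R}
|\Lambda[\varphi,\psi]|\le R\,\|\kappa\varphi\|_2\|\kappa\psi\|_2,\qquad |e|_*\le R,\qquad \frac1n\sum_j|w_j|_*\le R .
\end{equation}
The last bound uses $n^{-1}\sum_j|w_j|_*^2=|W_le|^2+\|\kappa W_lh\|_2^2$. Set $S=32R^3$ and $\chi_0(z)=\min(z_+,1)$, and define
\begin{gather*}
\Phi(w)=\frac{\Lambda[\varphi_w]-(e^\top w)^2}{2\eps^2},\qquad b(w)=\Big(1-\frac{|w|_*}{2R}\Big)_+,\\
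\chi=\chi_0(M_0+1-M)\,\chi_0(\Lambda[\varphi_e]-2),\qquad
\xi(w)=\chi\,e^{-\Phi(w)}\int_0^Sb(w-se)\,ds .
\end{gather*}
Below, $K$ denotes numbers of the form $\exp(\lambda^{-C})$. Where $\xi(w)\ne0$, we have $|w|_*\le2R+SR$, and hence $|\Phi(w)|\le\lambda^{-C}$ and $|\xi(w)|\le K$. Let $\partial_e$ be the derivative in the argument $w$ along $e$, at fixed weights. Then
\begin{equation}\label{eq:ode}
\partial_e\xi+\xi\,\partial_e\Phi=\chi\,e^{-\Phi(w)}\big(b(w)-b(w-Se)\big).
\end{equation}

\emph{Step 2: the right side of \eqref{eq:ode} is positive on average.} Suppose $\chi>0$, so that \eqref{eq:R} holds and $\Lambda[\varphi_e]\ge2$. Then $n^{-1}\sum_jb(w_j)\ge1/2$, and $\Phi\le2R^3/\eps^2$ on the support of $b$.

If $b(w-Se)>0$, then $\|\kappa(\varphi_w-S\varphi_e)\|_2\le2R$ and $|e^\top w|\le S+2R$. Therefore
\[
2\eps^2\Phi(w)\ge2S^2-4SR^3-4R^3-(S+2R)^2\ge S^2-16SR^3=512R^6 .
\]
It follows that, for every $\theta$,
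\begin{equation}\label{eq:pos}
\frac{\eps^2}n\sum_j\chi\,e^{-\Phi(w_j)}\big(b(w_j)-b(w_j-Se)\big)\ge\eps^2\chi\Big(\tfrac12e^{-2R^3/\eps^2}-e^{-256R^6/\eps^2}\Big)\ge\frac\chi K .
\end{equation}

\emph{Step 3: one neuron barely changes the function $\xi$.} Move $(W_l,V_l)$ with velocity $\dot\theta$. The induced velocity of $u$ satisfies $|\dot u|\le P\kappa|\dot\theta|$. The form $\Lambda$ depends on $(W_l,V_l)$ only through $u$. By Lemma~\ref{lem:res}, $\Lambda[\varphi]$ changes at rate at most $P\|\kappa\varphi\|_2^2(|\dot\theta|+\|\nabla^2\Psi\,\dot u\|_2)$. Since $M$ is $1$-Lipschitz, the value $\xi(w)$ changes at rate at most
\begin{equation}\label{eq:rate}
K\big(|\dot\theta|+\|\nabla^2\Psi\,\dot u\|_2\big),\qquad\text{uniformly in }w .
\end{equation}
Rates here are upper limits of difference quotients, and they vanish when $M>M_0+1$.

Let $\psi_j=\mathbf 1[w_j^\top h>0]\,e^\top h$ and $q_j=-\av{\psi_j\nabla\Psi}/\lambda$, so that $|q_j|\le P$. We need two motions for each $j$.
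\begin{enumerate}[label=(\alph*)]
\item The neuron $w_j$ moves with velocity $e$. Then $|\dot\theta|=n^{-1/2}$ and $\dot u=n^{-1/2}\psi_jv_j$. Hence $\sum_j\|\nabla^2\Psi\,\dot u\|_2^2\le n^{-1}\av{|h|^2\|\nabla^2\Psi\,V_l\|_F^2}\le P$.
\item The column $v_j$ moves with velocity $n^{-1/2}q_j$. Then $|\dot\theta|\le Pn^{-1/2}$ and $\dot u=n^{-1/2}(s_l)_jq_j$. Hence $\sum_j\|\nabla^2\Psi\,\dot u\|_2^2\le Pn^{-1}\av{|s_l|^2\|\nabla^2\Psi\|_F^2}\le P$.
\end{enumerate}
In each case, Cauchy--Schwarz shows that the rates \eqref{eq:rate} sum over $j$ to at most $K\sqrt n$.

\emph{Step 4: the fields.} Put $\xi_j=\xi(w_j)$. Let $Z^W$ be the field on $W_l$ with rows $n^{-1/2}\xi_je^\top$. Let $Z^V$ be the field on $V_l$ with columns $n^{-1/2}\xi_jq_j$. Each is locally Lipschitz in the matrix it moves and has norm at most $K$.

For almost every $\theta$, the following formulas hold:
\begin{gather*}
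(\nabla_{W_l}\ell\;e)_j=-\lambda\,q_j\cdot v_j,\qquad \nabla_{v_j}\ell=n^{-1/2}\av{\varphi_{w_j}\nabla\Psi},\\
\dv_{v_j}q_j=-\frac{\sqrt n}\lambda\av{r\varphi_{w_j}\psi_j},\qquad \eps^2\partial_e\Phi(w_j)=\Lambda[\varphi_{w_j},\psi_j]-e^\top w_j .
\end{gather*}
The two divergences also contain the derivatives of the function $\xi$ along the motions (a) and (b). Step 3 bounds these, and we obtain
\begin{align*}
\cA Z^W&=\frac1n\sum_j\big(\eps^2\partial_e\xi(w_j)-\xi_j\,e^\top w_j\big)+\frac1{\sqrt n}\sum_j\xi_j\,q_j\cdot v_j+O(K/\sqrt n),\\
\cA Z^V&=\frac1n\sum_j\xi_j\,\Lambda[\varphi_{w_j},\psi_j]-\frac1{\sqrt n}\sum_j\xi_j\,q_j\cdot v_j+O(K/\sqrt n).
\end{align*}
The terms in $q_j\cdot v_j$ cancel. By \eqref{eq:ode} and \eqref{eq:pos},
\[
\cA Z^W+\cA Z^V=\frac{\eps^2}n\sum_j(\partial_e\xi+\xi\,\partial_e\Phi)(w_j)+O(K/\sqrt n)\ge\frac\chi K-\frac K{\sqrt n}.
\]
Applying \eqref{eq:stein} to both fields gives $\E\chi\le K(\sqrt{\cI}+n^{-1/2})$.

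\emph{Step 5: conclusion.} We have $|\Lambda[\varphi_e]|\le P$. So $\E\,\Lambda[\varphi_e]^2\le\lambda^{-C_1}$, where $C_1$ does not depend on $C_0$. Also,
\[
\Pr(\Lambda[\varphi_e]>3)\le\E\chi+\E M^2/M_0^2 .
\]
Choose $C_0$ so that the second term is at most $\lambda^{C_1}/2$. Then choose $C$ in the hypothesis so that the first term is too. Cauchy--Schwarz gives $\E\,\Lambda[\varphi_e]\le3+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:apriori}, $\cI(t)\le2/(\lambda^2T_0)$ outside a set of measure at most $T_0$. Fix such a $t$. Take the constant in $T_0$ large enough that every $\err$ below is at most $\lambda/2$ and, in Case 2, that Lemma~\ref{lem:relu} applies.

For any predictor $g$, convexity gives $c(f,y)-c(g,y)\le c'(f,y)(f-g)$. So by Lemma~\ref{lem:readout},
\begin{equation}\label{eq:convex}
\E\ell\le\E\av{c(g,y)}+\E|\av{c'g}|+2\lambda .
\end{equation}

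\emph{Case 1.} Take $g=w^\top x$ and write $w=|w|e$. Lemmas~\ref{lem:readout} and~\ref{lem:linear} give $\E m^2\le8\lambda/\nu+10\lambda/\eps^2\le18\lambda/\nu$. Hence $\E|\av{c'g}|\le5|w|\sqrt{\lambda/\nu}$.

\emph{Case 2.} Apply the lemmas to block $l+1$, whose input is $h_l$, with $\varphi=\varphi_e$. Lemma~\ref{lem:relu} and \eqref{eq:res} give
\[
\E|\hat g|^2=\lambda^2\,\E\Lambda[\varphi]+\lambda\eps^2\,\E\av{r\varphi^2}\le4\lambda^2+\frac{2\lambda\eps^2}\nu\,\E\av{c\,|h_l|^2}.
\]
We know that $\E\av c\le2$ and $\E\av{c^2}\le\lambda^{-C}$. If $p$ is a large enough multiple of $\log(1/\lambda)$, H\"older's inequality gives
\[
\E\av{c|h_l|^2}\le(\E\av c)^{1-4/p}\,(\E\av{c^2})^{2/p}\,A_l^2\le4A_l^2 .
\]
Lemma~\ref{lem:readout} then yields $\E m^2\le(3+8A_l^2)\lambda/\nu$ for every admissible $e$.

The infimum defining $\cR_l(B)$ can be taken over a countable family of heads. So we can choose a head $g$ arbitrarily close to optimal as a measurable function of the weights determining $h_l$. Write it as $g=B\int_0^1\sigma_\tau\varphi_{e_\tau}\,d\tau$ with $|\sigma_\tau|\le1$. Each $e_\tau$ is admissible, so $\E|\av{c'g}|\le3B(1+A_l)\sqrt{\lambda/\nu}$. Insert this in \eqref{eq:convex}.
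\end{proof}

\section{Proofs in Section~\ref{sec:appli}}\label{app:appli}

Draw $2N$ independent points $\omega_{\pm1},\dots,\omega_{\pm N}$, each consisting of a sample from $\cD_*$ and injected noise. Call this collection $\Omega$, and let $\mu$ be its empirical measure. Draw independent signs $\sigma_1,\dots,\sigma_N$ and train on the pairs $(x,y)$ of the points $\omega_{\sigma_ii}$. The noise vectors in $\Omega$ are not used in training. Then
\[
\E[\ell_*-\ell]=\E\,\mathrm{gap}(c),\qquad \mathrm{gap}(F)=\frac1N\sum_{i=1}^N\sigma_i\big(F(\omega_{-i})-F(\omega_i)\big).
\]
For a class $\cF$ of functions on $\Omega$, let $\mathrm{Rad}(\cF)$ be the mean of $\sup_{F\in\cF}|\frac1{2N}\sum_i\epsilon_iF(\omega_i)|$ over $2N$ independent signs $\epsilon_i$. We have $|\mathrm{gap}(F)|\le2\|F\|_{L^2(\mu)}$. If $\cF$ depends only on $\Omega$, we also have $\E\sup_{F\in\cF}|\mathrm{gap}(F)|\le4\,\E\,\mathrm{Rad}(\cF)$.

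Fix $R\ge1/\lambda$. Let $\cE$ be the event that $M$ and the norms of all noise vectors in $\Omega$ are at most $R$. On $\cE$, every hidden vector has norm at most $R^C$. For a set $\cS$ of functions on $\Omega$, which may depend on the trained weights, define
\[
\cx(\cS)=\inf_{\cF}\;\E\Big[\mathrm{Rad}(\cF)+\mathbf 1_{\cE}\sup_{F\in\cS}\mathrm{dist}_{L^2(\mu)}(F,\cF)\Big],
\]
where $\cF$ ranges over classes that depend only on $\Omega$. We use three rules. The first two follow from the definition. The third follows from (F4), after extending $\psi$ to a Lipschitz function on $\R^2$.
\begin{enumerate}[label=(R\arabic*)]
\item $\cx$ is subadditive under unions and sums. Linear combinations from $\cS$ whose coefficients have $\ell_1$ norm at most $A$ form a set of complexity at most $A\,\cx(\cS)$.
\item If on $\cE$ every element of $\cS$ is within distance $D$ of $\cS'$, then $\cx(\cS)\le\cx(\cS')+\E[\mathbf 1_{\cE}D]$.
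\item Suppose that $\psi$ is $A$-Lipschitz on a box containing $0$ and the values taken on $\cE$. Then $\cx(\psi(\cS,\cS'))\le CA(\cx(\cS)+\cx(\cS'))+\max|\psi(0)|/\sqrt N$. The function $\psi$ may depend on the point $\omega_i$.
\end{enumerate}
For a vector-valued function $p$, we track its linear projections and its squared norm:
\[
\cS(p)=\{b^\top p:|b|\le1\}\cup\{|p|^2\},\qquad \cx(p)=\cx(\cS(p))+N^{-1/2}.
\]
Taking $\cF=\cS(p)$ shows that $\cx(x)$ and $\cx(\zeta_l)$ are at most $C/\sqrt N$.

\begin{lemma}\label{lem:peel}
Let $U$ be a weight matrix with input $p$. Let $p_0\in\R^n$ be zero or a vector computed by the network from weights earlier than $U$. For $1\le k\le n$,
\[
\cx\big((Up)_+\big)\le R^C\big(k^3\cx(p)+k^{-1/4}\big),\qquad
\cx(p_0+Up)\le R^C\big(k^3(\cx(p_0)+\cx(p))+k^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:pars} with the measure $\mu$, conditionally on $(\Omega,\sigma)$. Write $\Pi=\sum_i\pi_i\pi_i^\top$, $Q=I-\Pi$ and $\tau=|Qp|$.

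Replacing $Up$ by $U\Pi p+GQp$ changes each function in either of the two sets $\cS(\cdot)$ by at most $R^C(1+\|G\|)\|\Xi\|_F/\sqrt k$ in $L^2(\mu)$, on $\cE$. By (R2) this costs $R^C/\sqrt k$.

Below we average over $G$, given $\Omega$, $\sigma$, $U\Pi$ and the earlier weights. We do so on the event that these weights, $U\Pi$ and the noise vectors have norm at most $R$. This event contains $\cE$ and is independent of $G$. Since $\tau^2=|p|^2-\sum_i(\pi_i^\top p)^2$, the rules give
\begin{equation}\label{eq:tau}
\cx(\{\tau^2\})\le kR^C\cx(p).
\end{equation}

\emph{The residual sum.} The projections $b^\top p_0+(U^\top b)^\top p$ are handled directly by (R1). At each point, $|p_0+U\Pi p+GQp|^2$ has variance at most $R^C/n$ and mean
\[
|p_0|^2+2\sum_i\big((U\pi_i)^\top p_0\big)(\pi_i^\top p)+\sum_{i,i'}(U\pi_i\cdot U\pi_{i'})(\pi_i^\top p)(\pi_{i'}^\top p)+\eps^2\tau^2 .
\]
The rules and \eqref{eq:tau} give the second claim.

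\emph{The ReLU layer.} Let $u_j^\top$ be $\sqrt n$ times the $j$-th row of $U\Pi$. For a standard Gaussian scalar $g$ and $i=1,2$, put $\psi_i(z,\tau)=\E_g(z+\eps\tau g)_+^i$. The vector $\tilde s=(U\Pi p+GQp)_+$ has independent coordinates, with means $\bar s_j=n^{-1/2}\psi_1(u_j^\top p,\tau)$. Its squared norm has mean $n^{-1}\sum_j\psi_2(u_j^\top p,\tau)$. The variance of its squared norm is at most $Cn^{-2}\sum_j((u_j^\top p)^2\tau^2+\tau^4)\le R^C/n$.

Let $\eta=\tilde s-\bar s$. By (F5), the mean of $\eta(\omega)\cdot\eta(\omega')$ is at most $|Qp(\omega)\cdot Qp(\omega')|$ in absolute value. By independence of the coordinates, its variance is at most $R^C/n$. With $\Sigma=\int pp^\top d\mu$, we get
\[
\E_G\sup_{|b|\le1}\|b^\top\eta\|_{L^2(\mu)}^4\le\E_G\iint\big(\eta(\omega)\cdot\eta(\omega')\big)^2d\mu\,d\mu\le\|Q\Sigma Q\|_F^2+\frac{R^C}n\le\frac{R^C}k .
\]
So, at a cost of $R^Ck^{-1/4}$, we may replace $b^\top\tilde s$ and $|\tilde s|^2$ by their means.

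At a further cost of $R^Ck^{-1/2}$, replace $\tau$ in these means by $\tau'=(\tau^2+1/k)^{1/2}$. By (R3) and \eqref{eq:tau}, $\cx(\{\tau'\})\le k^{3/2}R^C\cx(p)$. Put $t_j=1+|u_j|$. Homogeneity and $\|U\Pi\|_F^2\le kR^2$ give
\[
\psi_i(u_j^\top p,\tau')=t_j^i\,\psi_i\big(u_j^\top p/t_j,\ \tau'/t_j\big),\qquad \frac1n\sum_jt_j^2\le2+2kR^2 .
\]
Hence both means are linear combinations of functions $\psi_i(b^\top p,s\tau')$ with $|b|\le1$ and $0\le s\le1$. Their coefficients have $\ell_1$ norm at most $2+2kR^2$. Each $\psi_i$ is $R^C$-Lipschitz on the relevant box, so (R1) and (R3) give the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Consider first the addition of noise, $h_l=u+\zeta_l$. At each point of $\Omega$, the vector $\zeta_l$ is isotropic and independent of $u$. So $\E[\mathbf 1_{\cE}\|u\cdot\zeta_l\|_{L^2(\mu)}]\le R^C/\sqrt n$. Since $n\ge N$, the rules give $\cx(h_l)\le R^C\cx(u)$.

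Suppose that all vectors computed so far have complexity at most $R^CN^{-b}$, where $0<b\le1/2$. Lemma~\ref{lem:peel} with $k=\lceil N^{b/4}\rceil$ bounds the complexity of the next one by $R^CN^{-b/16}$. After the $2L+1$ weight matrices, we have $\cx(h_L)\le R^CN^{-1/C}$.

On $\cE$ we have $|a|\le R$, and the loss is $R^C$-Lipschitz on the range of $f$. Therefore, for some $C_2$ depending only on $L$,
\[
\E[\mathbf 1_{\cE}|\mathrm{gap}(c)|]\le4\,\cx(\{c\})\le R^{C_2}N^{-1/C_2}.
\]
By Lemma~\ref{lem:apriori}, $\E\,\mathrm{gap}(c)^2\le\lambda^{-C}$ and $\Pr(\cE^c)\le C_p(\lambda^{-p/2}+N)R^{-p}$. Take $R=\lambda^{-1}N^{1/(2C_2^2)}$ and $p=4C_2^2$. Then $\Pr(\cE^c)\le C/N$, and Cauchy--Schwarz bounds the contribution of $\cE^c$ by $\lambda^{-C}N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix a head $g$. Given the sample, the stopping time falls in the exceptional set of Theorem~\ref{thm:main} with probability at most $\lambda$, and the expected loss at such times is at most $2$. At all other times \eqref{eq:oracle} holds. Average over the sample and apply Theorem~\ref{thm:gen} to obtain the inequality.

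In (i), we have $6B\sqrt{\lambda/\nu}=\delta/3$ and $4\lambda\le\delta/3$. The stated sample size makes the last term at most $\delta/3$.

In (ii), the upper limit of the risk is at most $\inf_g\cR_*(g)$. Since $c(0,y)\le1$, truncation shows that bounded measurable predictors approach the Bayes risk. The risk is continuous on $L^2$ of the input distribution. Heads are dense in that space by universal approximation, with the constant coordinate supplying the biases. So $\inf_g\cR_*(g)$ equals the Bayes risk, which is also a lower bound for $\ell_*$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Entropy dissipation} \cite{fot,ags}. Let $H$ be locally Lipschitz, let $\pi\propto e^{-\beta H}$ be a probability measure, and let $\KL(\rho_0|\pi)<\infty$. The diffusion $d\theta=-\nabla H\,dt+\sqrt{2/\beta}\,dB_t$ leaves $\pi$ invariant. Started from $\rho_0$, it does not explode, and
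\[
\KL(\rho_t|\pi)+\beta^{-1}\int_0^tI(\rho_s|\pi)\,ds\le\KL(\rho_0|\pi),\qquad I(\rho|\pi)=4\int\big|\nabla\sqrt{d\rho/d\pi}\big|^2d\pi .
\]
For bounded initial densities this is de Bruijn's identity. The general case follows by truncation and lower semicontinuity.

\item \emph{Talagrand's inequality} \cite{talagrand}. If $\gamma=\mathcal N(0,s^2I)$, the squared quadratic Wasserstein distance from any law $\rho$ to $\gamma$ is at most $2s^2\KL(\rho|\gamma)$.

\item \emph{Gaussian matrices.} If $G$ has at most $n$ rows, at most $n$ columns, and independent $\mathcal N(0,\eps^2/n)$ entries, then $\Pr(\|G\|>2\eps+r)\le e^{-nr^2/2\eps^2}$.

\item \emph{Vector contraction} \cite{maurer}. If $\psi_i:\R^2\to\R$ are $A$-Lipschitz and $\epsilon_i,\epsilon_{ij}$ are independent signs, then for any class of $\R^2$-valued functions $F$,
\[
\E\sup_F\sum_i\epsilon_i\psi_i(F(\omega_i))\le\sqrt2A\;\E\sup_F\sum_{i,j}\epsilon_{ij}F_j(\omega_i).
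\]

\item \emph{Gaussian covariances.} If $X,Y$ are jointly Gaussian scalars and $F,F'$ are $1$-Lipschitz, then $|\mathrm{Cov}(F(X),F'(Y))|\le|\mathrm{Cov}(X,Y)|$. This follows by interpolating between $(X,Y)$ and an independent pair and integrating by parts.
\end{enumerate}

\end{document}
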